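# Interpolation versus Regularization in Gaussian Mixtures: Sharp Thresholds on the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overparameterized classifier can fit its training data exactly and still generalize. When is it also better than every ridge-regularized alternative? For the Gaussian mixture $x=\pm\eta+q$, $q\sim\mathcal N(0,\Sigma)$, Wang and Thrampoulidis argued from upper bounds that interpolation can win when $\Sigma$ has a large spike, and that more regularization is always better when the spectrum is balanced. We determine exactly how much anisotropy is needed. With clean labels, the min-norm interpolator is the worst point of the ridge path if the condition number of $\Sigma$ is below $2$, and it is not the best point if the condition number is below $4$. Both constants are optimal. For every condition number above $4$ we construct a balanced mixture whose error increases strictly along the entire path. If labels are flipped with probability $\gamma$, the sharp threshold for optimality is $\big(1+\sqrt{1+4\gamma(1-\gamma)\mathrm{SNR}}\big)^2$. The results concern the actual classification error and hold with probability tending to one. They cover all dimensions $p$ and sample sizes $n$ with $\liminf p/n>1$, provided $\mathrm{SNR}\gg p/n^2$, a condition that we show cannot be relaxed.

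## 1 Introduction

### 1.1 Motivation

The theory of benign overfitting explains why interpolation can be harmless, both in regression (Bartlett et al., 2020) and in the classification of mixtures (Chatterji and Long, 2021; Cao et al., 2021; Hashimoto et al., 2025). To decide whether to regularize, one also needs to know when interpolation is *preferable*.

Wang and Thrampoulidis (2020), henceforth WT, raised this question for Gaussian mixtures. They bounded the error along the ridge path, which runs from the min-norm interpolator to the averaging estimator. For balanced spectra their bound decreases with the penalty. They concluded in their Section 6 that the error decreases too, so that averaging is best. They found interpolation to be best only when one eigenvalue is very large.

Later work determined the error exponent up to constant factors (Cao et al., 2021; Tsigler et al., 2025). For a well-conditioned covariance and clean labels, however, all points of the path have the same exponent up to constants, so these results do not order them. We ask: *For which covariances is regularization guaranteed to help? How large must the condition number be before interpolation can win? How does label noise change the answer?*

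### 1.2 Contributions and novelty

Let $K$ bound the condition number of $\Sigma$.

*(i) A sharp comparison of any two penalties (Section 3).* With clean labels, the larger of two penalties wins whenever their average number of degrees of freedom exceeds $d_*(K)\,n$, for an explicit and optimal $d_*(K)\le K/4$. The thresholds $2$ and $4$ are special cases. When $p/n\to\infty$, we also find the optimal degrees of freedom of each mixture in closed form.

*(ii) A balanced mixture on which all regularization hurts (Section 4).* One eigenvalue slightly more than four times the others is enough. In this example the hard-margin SVM can beat averaging by a factor exponential in $n$.

*(iii) Label noise (Section 5).* We find the sharp threshold for every flip probability and every SNR. Fitting corrupted labels exactly can be both benign and better than every penalty, even if 49% of the labels are wrong.

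On the technical side, with clean labels the exponent varies along the path by a relative amount of order $n/p$. This can be much smaller than its random fluctuation. We therefore approximate its *derivative* along the path, with error $o(n/p)$. We then solve an extremal problem over all spectra, means and aspect ratios. Section 7 compares our results with earlier work.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $Q$ for the standard Gaussian tail function. "Whp" means with probability tending to one. Constants $c,C>0$ do not depend on $n$ or, unless stated otherwise, on the penalty.

## 2 Learning model

### 2.1 Data model

We draw $n$ independent samples $x_i=y_i\eta+q_i\in\mathbb R^p$, where $y_i\in\{\pm1\}$ is independent of $q_i\sim\mathcal N(0,\Sigma)$. Each label is flipped independently with probability $\gamma$. The matrix $X$ has rows $x_i^T$, and $y_c$ is the vector of observed labels. Let $\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $\Sigma$, and put

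$$t_k=\operatorname{tr}\Sigma^k,\qquad \mathrm{SNR}=\frac{\|\eta\|^4}{\eta^T\Sigma\eta},\qquad \beta=4\gamma(1-\gamma)\,\mathrm{SNR}.$$

**Assumption 1.** The numbers $K\ge1$ and $\gamma\in[0,1/2)$ are fixed. The parameters $p,\eta,\Sigma$ depend on $n\to\infty$, and

$$\lambda_1/\lambda_p\le K,\qquad \liminf p/n>1,\qquad n^2\,\mathrm{SNR}/p\to\infty .$$

The scale $p/n^2$ lies a factor $n$ below the boundary between the low-SNR and high-SNR regimes of WT. They call a spectrum *balanced* if $bn\lambda_1\le\sum_{j\ge2}\lambda_j$ for a constant $b>1$. Under Assumption 1 this holds once $p/n$ is large enough.

**Definition 1 (Two-level ensemble).** In the ensemble with parameters $(K,\pi)$, exactly $\min\{\lceil\pi p\rceil,p-1\}$ eigenvalues equal $K$ and the others equal $1$. The mean $\eta$ is an eigenvector with eigenvalue $1$.

### 2.2 Training algorithm

The ridge estimator and its degrees of freedom per sample are

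$$\hat\eta_\tau=X^T(XX^T+\tau I)^{-1}y_c,\qquad \hat d_\tau=\tfrac1n\operatorname{tr}\big[XX^T(XX^T+\tau I)^{-1}\big].$$

The min-norm interpolator is $\hat\eta_0$, with $\hat d_0=1$. The limiting direction as $\tau\to\infty$ is the averaging estimator $\hat\eta_\infty:=X^Ty_c/n$, with $\hat d_\infty=0$.

For $\gamma=0$, Theorem 1 of WT states that the hard-margin SVM equals $\hat\eta_0$ with probability at least $1-C_2/n$ if

$$t_1>72\big(n\sqrt{t_2\log n}+\lambda_1n^{3/2}\log n+1\big),\qquad t_1>C_1n\sqrt{\log(2n)\,\eta^T\Sigma\eta},\tag{1}$$

where $C_1,C_2$ are constants. Under (1), our clean-label statements about $\hat\eta_0$ therefore apply to the SVM.

### 2.3 Classification error

The rule $\operatorname{sign}(w^Tx)$ has error

$$\mathcal R(w)=\gamma+(1-2\gamma)\,Q\big(w^T\eta/\sqrt{w^T\Sigma w}\big).$$

When $w^T\eta>0$, this is a strictly decreasing function of the *exponent* $\Gamma(w)=(w^T\eta)^2/w^T\Sigma w$.

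## 3 When regularization helps

Define

$$d_*(K)=\max_{0\le \ell\le K-1}\ell\Big(1-\frac{\ell}{K}\Big)=\begin{cases}1-1/K,&K\le2,\\ K/4,&K\ge2.\end{cases}\tag{2}$$

**Theorem 1.** *Let Assumption 1 hold with $\gamma=0$, and fix $\epsilon>0$. Whp, simultaneously for all $0\le\tau<\tau'\le\infty$,*

$$\frac{\hat d_\tau+\hat d_{\tau'}}2\ge d_*(K)+\epsilon\quad\Longrightarrow\quad \mathcal R(\hat\eta_{\tau'})<\mathcal R(\hat\eta_\tau).$$

The condition involves only $K$ and observable quantities. The next theorem orders the path of each highly overparameterized mixture, and shows that $d_*(K)$ cannot be lowered.

**Theorem 2.** *Let Assumption 1 hold with $\gamma=0$ and $p/n\to\infty$. Fix $\epsilon>0$ and put*

$$d_\circ=\frac{t_1}{t_2}\left(\frac{n\,\eta^T\Sigma^2\eta+t_3}{n\,\eta^T\Sigma\eta+t_2}-\frac{\eta^T\Sigma\eta}{\|\eta\|^2}\right).$$

*Whp, simultaneously for all $0\le\tau<\tau'\le\infty$, the penalty $\tau'$ has strictly smaller error than $\tau$ if $(\hat d_\tau+\hat d_{\tau'})/2\ge d_\circ+\epsilon$, and strictly larger error if $(\hat d_\tau+\hat d_{\tau'})/2\le d_\circ-\epsilon$.*

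*For every $K>1$, the two-level ensemble with $\pi=\min\{1,(K-1)^{-2}\}$ and $\mathrm{SNR}=o(p/n)$ has $d_\circ\to d_*(K)$.*

Since $d_*(1)=0$, $d_*(2)=1/2$ and $d_*(4)=1$, the two theorems give three thresholds.

**Corollary 1.** *Under Assumption 1 with $\gamma=0$, the following hold whp.*

1. *Every optimal penalty has $\hat d_\tau\le d_*(K)+\epsilon$, for any fixed $\epsilon>0$. For each $K>1$ there is a balanced mixture on which averaging is not optimal.*
2. *If $K<2$, every $\tau\in(0,\infty]$ beats interpolation. For each $K>2$ there is a balanced mixture on which interpolation beats averaging.*
3. *If $K<4$, some $\tau>0$ beats interpolation. For each $K>4$ there is a balanced mixture on which interpolation beats every $\tau\in(0,\infty]$.*

The signal condition in Assumption 1 has the right order. Below it, the direction of the path is decided by chance, even for $\Sigma=I$.

**Proposition 1.** *Let $\gamma=0$, $\lambda_1/\lambda_p\le K$ and $1/n\ll\mathrm{SNR}\ll p/n^2$. The probability that $\mathcal R(\hat\eta_\tau)$ is strictly increasing on $[0,\infty]$ tends to $1/2$, and so does the probability that it is strictly decreasing.*

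## 4 When interpolation wins

The threshold $4$ is also reached by an almost isotropic covariance with a strong signal. In that case the gain from interpolation is large.

**Theorem 3.** *Let $\gamma=0$, $\Sigma=\operatorname{diag}(K,1,\dots,1)$ with $K>4$, and $\eta=h(\sqrt K,\sqrt8,0,\dots,0)^T$. Suppose that $p/n\to\psi\in(1,\infty]$, that $h^2n/p\to\infty$, and that*

$$(1-1/K)(1-1/\psi)>3/4 .$$

*Whp, $\mathcal R(\hat\eta_\tau)$ is strictly increasing on $[0,\infty]$, and for all $\tau$,*

$$\mathcal R(\hat\eta_\tau)\ge\mathcal R(\hat\eta_0)\exp\Big(c\,\frac{nh^2}{p}\cdot\frac{\tau}{\tau+p}\Big).$$

Take any $K>4$ and $p=h^2=n^3$. The spectrum is balanced and (1) holds for large $n$. Hence whp the SVM beats every ridge estimator with $\tau>0$, and it beats averaging by a factor $e^{cn}$.

Moderate overparameterization also suffices. For $\Sigma=\operatorname{diag}(8,1,\dots,1)$, $p=9n$ and $\eta\propto(1,1,0,\dots,0)$ with $\|\eta\|\to\infty$, the proof gives

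$$\mathcal R(\hat\eta_0)=\mathcal R(\hat\eta_\infty)^{625/452+o_P(1)}.\tag{3}$$

Here removing the penalty improves the exponent by 38%.

## 5 Noisy mixtures

Label noise raises the threshold by an amount that depends on $\gamma$ and the SNR only through $\beta$.

**Theorem 4.** *Let Assumption 1 hold, and suppose that*

$$\limsup_{n\to\infty}\Big[(\sqrt K-1)^2-\frac p{p-n}-\beta\Big]<0 .$$

*Then whp some $\tau>0$ has $\mathcal R(\hat\eta_\tau)<\mathcal R(\hat\eta_0)$. In particular, for fixed $\beta$ this holds whenever $K<(1+\sqrt{1+\beta})^2$.*

**Theorem 5.** *Fix $\gamma\in[0,1/2)$. In each of the following balanced two-level ensembles, $\mathcal R(\hat\eta_\tau)$ is whp strictly increasing on $[0,\infty]$.*

*(a) The SNR is any positive constant, $K>(1+\sqrt{1+\beta})^2$, $\pi=1/(1+K^{3/2})$, and $p/n$ tends to a sufficiently large constant $\psi$.*

*(b) $\mathrm{SNR}=L$, $K=4L$, $\pi=K^{-2}$ and $p/n\to L^{3/2}$, for a sufficiently large constant $L$. Given $\epsilon>0$, for $L$ large enough we also have $\mathcal R(\hat\eta_0)\le\gamma+\epsilon$ whp.*

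Part (a) shows that the threshold $(1+\sqrt{1+\beta})^2$ is sharp. By Theorem 4, interpolating noisy labels can be optimal only if the condition number is at least of the order of the SNR. Part (b) shows that this order suffices even when the error must be close to the noise floor.

## 6 Proofs outline

### 6.1 Reduction to a deterministic curve

Rescale $X$ and $\tau$ so that $\lambda_p=1$. Then $\|\eta\|^2\asymp\mathrm{SNR}$. Put

$$\delta=n/p,\qquad A=(\sqrt K-1)^2,\qquad \nu=\frac{4\gamma(1-\gamma)}{(1-2\gamma)^2},\qquad \omega=\delta(1+\beta).$$

Note that $\beta=\frac{\nu}{1+\nu}\mathrm{SNR}$. Let $\theta_j$ be the coordinates of $\Sigma^{-1/2}\eta$ in the eigenbasis of $\Sigma$. For $\mu\ge0$ define

$$u_j=\frac{\mu\lambda_j}{1+\mu\lambda_j},\quad d=\frac1n\sum_ju_j,\quad D=\frac1n\sum_ju_j^2,\quad S=\sum_j\theta_j^2u_j,\quad T=\sum_j\theta_j^2u_j^2 .$$

Every $u_j$ lies between $u_-=\mu/(1+\mu)$ and $u_+=K\mu/(1+K\mu)$.

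Let $\mu_0$ solve $d=1$. The equation $\tau\mu=n(1-d)$ gives a decreasing bijection between $\tau\in[0,\infty]$ and $r=\mu/\mu_0\in[0,1]$. We parametrize the path by $r$, so that $r=1$ is interpolation, and we denote $r$-derivatives by dots. At $\mu_0$ we have $u_-\le n/p\le u_+$, so $\frac n{K(p-n)}\le\mu_0\le\frac n{p-n}$. Consequently

$$\mu_0\asymp\delta,\qquad \dot d\asymp1,\qquad \tau\asymp p\,\frac{1-r}{r},\qquad 1-D\ge1-u_+\ge c.\tag{4}$$

Write $\hat\Gamma(r)=\Gamma(\hat\eta_\tau)$. Its deterministic counterpart, extended to $r=0$ by continuity, is

$$\bar\Gamma=\frac{(1-D)S^2}{T+DF},\qquad F=1+\nu(1+S)^2 .\tag{5}$$

**Lemma 1.** *Let Assumption 1 hold and let $\omega=O(1)$, which is automatic if $\gamma=0$. Whp, $\hat\eta_\tau^T\eta>0$ for all $\tau\in[0,\infty]$. Uniformly in $r\in[0,1]$,*

$$\hat d_\tau-d=o_P(1),\qquad \log(\hat\Gamma/\bar\Gamma)=o_P(1),\qquad \partial_r\log(\hat\Gamma/\bar\Gamma)=o_P(\omega).$$

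### 6.2 Extremal inequalities

Let $J=\frac12\mu\,\partial_\mu\log\bar\Gamma$, so that $\partial_r\log\bar\Gamma=2\mu_0J/\mu$. Set

$$\bar u=\frac TS,\qquad u_T=\frac{\sum\theta_j^2u_j^3}{T},\qquad u_D=\frac{\sum u_j^3}{\sum u_j^2},\qquad v=\frac{D(1-u_D)}{1-D}.$$

Since $\mu\,\partial_\mu u_j=u_j(1-u_j)$, the operator $\mu\,\partial_\mu$ sends $S,T,D$ to $S(1-\bar u)$, $2T(1-u_T)$, $2D(1-u_D)$. Substituting in (5) and writing $F=1+\nu(1+S)+\nu S(1+S)$ gives

$$\begin{aligned}(T+DF)J={}&T(u_T-\bar u-v)+D\big(1+\nu(1+S)\big)(u_D-\bar u-v)\\&-\nu DS(1+S)(1-u_D+v).\end{aligned}\tag{6}$$

The next two inequalities hold exactly, for all $p>n$ and $\eta\ne0$.

**Lemma 2.** *Let $\gamma=0$ and $0\le\mu'<\mu\le\mu_0$, with primes marking quantities at $\mu'$. If $\bar d:=(d+d')/2\ge d_*(K)$, then*

$$\log(\bar\Gamma'/\bar\Gamma)\ge\big(1-d_*(K)/\bar d\big)(D-D').$$

**Lemma 3.** *At $r=1$, with $U=T+D(1+\nu(1+S))$,*

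$$J\le\frac{U}{T+DF}\;u_-(1-u_+)\Big[A-\beta-\frac p{p-n}\Big].$$

To see where $4$ comes from, consider clean labels and a strong signal, so that the first term of (6) dominates. Reducing the penalty partially whitens the signal, which gains $u_T-\bar u\le(\sqrt K-1)^2u_-$. It also adds sampling noise, which at interpolation costs $v\ge u_-$. The gain can cover the cost only if $K\ge4$.

## 7 Discussion

### 7.1 Wang and Thrampoulidis (2020)

Our examples do not contradict the upper bounds of WT. They show that the monotonicity of those bounds does not carry over to the error, and Theorem 1 identifies the part of that conclusion which is valid. Our proof starts as theirs does, by separating the mean from a Wishart matrix with the Woodbury identity.

### 7.2 Minsker et al. (2021) and Tsigler et al. (2025)

These are the closest later works. Minsker et al. show that averaging is minimax optimal up to constants in the exponent, and that interpolation can be better in the presence of large outlying eigenvalues. Tsigler et al. analyze ridge for general spectra and construct spiked examples in which regularization costs more than a constant factor. Both papers allow non-Gaussian data and unbounded condition numbers, which we do not. Their constant-factor bounds do not resolve the comparisons made here.

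### 7.3 Other related work

Mignacco et al. (2020) show that infinite regularization is optimal for symmetric isotropic mixtures when $p\asymp n$. For clean labels and $p\asymp n$, formulas such as (5) are known from regularized discriminant analysis (Dobriban and Wager, 2018; Wang and Jiang, 2018). Our contributions are the extremal inequalities, the matching examples, and the derivative approximation for unrestricted $p/n$.

In regression, the optimal penalty can be zero or negative when the signal is aligned with the covariance (Kobak et al., 2020; Wu and Xu, 2020). Chang et al. (2021) find a related effect in classification with diverging spikes. Buna et al. (2026) show that early stopping beats interpolation on noisy mixtures with rapidly decaying spectra.

Bounding a classifier's worst case through the condition number goes back at least to Bickel and Levina (2004). Lemma 6 below is a variant of an inequality of Shisha and Mond (1967). The combination of integration by parts and the Poincaré inequality in Lemma 5 is standard (Pastur and Shcherbina, 2011).

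## 8 Future work

Our thresholds are sharp over all aspect ratios together, and we have not found the exact threshold at a fixed ratio $\psi$. For clean labels and $\psi>4$, Theorems 3 and 4 place it between $(1+\sqrt{\psi/(\psi-1)})^2$ and $4(\psi-1)/(\psi-4)$. It is also open whether the same constants govern non-Gaussian mixtures or the soft-margin SVM path.

## Appendix A. Key technical lemmas

Let $\xi_1,\xi_2\sim\mathcal N(0,\Sigma/n)$, and let $G$ have $N$ rows distributed as $\mathcal N(0,\Sigma)$, all independent. Put $m=\eta+\xi_1$ and $\hat\rho=\frac1n\sum_iy_iy_{c,i}=1-2\gamma+o_P(1)$.

- If $\gamma=0$, set $N=n-1$, $B=m$ and $\varrho=1$.
- If $\gamma>0$, set $N=n-2$, $B=[m,\xi_2]$ and $\varrho=(\hat\rho,\sqrt{1-\hat\rho^2})^T$.

Define

$$R=(GG^T+\tau I)^{-1},\quad H=G^TRG,\quad P=I-H,\quad Y=P\Sigma P,\quad M=(1-d)I+\mu B^TPB,$$

$$\bar P=(I+\mu\Sigma)^{-1},\qquad \bar Y=\Sigma\bar P^2/(1-D).$$

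By (4), the eigenvalues of $\bar P$ and $\bar Y$ lie in $[c,C]$, and the first two $r$-derivatives of these matrices have norm $O(\delta)$.

**Lemma 4.** *These variables can be coupled with the data so that $\hat\eta_\tau=\mu PBM^{-1}\varrho$ for $\tau<\infty$, and $\hat\eta_\infty=PBM^{-1}\varrho$ at $r=0$. Moreover $|n\hat d_\tau-\operatorname{tr}H|\le2$.*

**Lemma 5.** *Suppose $\lambda_1\le K$ and $\liminf p/n>1$. The following hold uniformly in $r\in[0,1]$.*

*(a) Whp, $\|G\|=O(\sqrt p)$ and $\|R\|,\|\dot R\|,\|\ddot R\|=O(1/p)$.*

*(b) $\operatorname{tr}H/n=d+o_P(1)$.*

*(c) For unit vectors $a,b$ independent of $G$, the functions $a^T(P-\bar P)b$ and $a^T(Y-\bar Y)b$ and their first derivatives are $o_P(\delta)$.*

**Lemma 6.** *For $\mu>0$ we have $0\le u_T-\bar u\le Au_-(1-u_+)$. At $r=1$ we also have $v\ge u_-$ and $u_D-v\le Au_-(1-u_+)$.*

## Appendix B. Proofs of the theorems

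### B.1 Proof of Theorem 1

By Lemma 1, whp every pair in the statement has $\bar d\ge d_*(K)+\epsilon/2$. By (4), $u_j-u_j'\ge c\delta(r-r')$, so

$$D-D'=\tfrac1n\textstyle\sum_j(u_j+u_j')(u_j-u_j')\ge c\,\bar d\,\delta(r-r').$$

Lemma 2 and the derivative bound of Lemma 1 give, uniformly over the pairs,

$$\log\hat\Gamma(r')-\log\hat\Gamma(r)\ge(c\epsilon-o_P(1))\,\delta(r-r').$$

The right side is positive whp. ∎

### B.2 Proof of Theorem 2

Here $\mu_0\to0$, so $u_j=\mu\lambda_j(1+o(1))$. Up to factors $1+o(1)$, uniformly in $r$,

$$d=r,\qquad v=\mu r\frac{t_2}{t_1},\qquad \bar u=\mu\frac{\eta^T\Sigma\eta}{\|\eta\|^2},\qquad \frac{Tu_T+Du_D}{T+D}=\mu\,\frac{n\eta^T\Sigma^2\eta+t_3}{n\eta^T\Sigma\eta+t_2}.$$

All the fractions on the right lie in $[1,K]$. Hence (6) gives $J/\mu=(t_2/t_1)(d_\circ-r)+o(1)$. Integrating and applying Lemma 1,

$$\log\frac{\hat\Gamma(r)}{\hat\Gamma(r')}=2\mu_0\frac{t_2}{t_1}(r-r')\Big[d_\circ-\frac{r+r'}2+o_P(1)\Big].$$

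Since $\hat d_\tau=r+o_P(1)$, the first claim follows.

In a two-level ensemble,

$$t_3=(K+1)t_2-Kt_1.\tag{7}$$

The stated $\pi$ gives $t_2/t_1\to s:=\min\{2,K\}$. If $\mathrm{SNR}=o(p/n)$, then $d_\circ\to(K-K/s)/s=d_*(K)$. ∎

### B.3 Proof of Theorem 3

Assumption 1 holds because $\mathrm{SNR}\asymp h^2$. Let $k=u_+/u_-\le K$. Then $1/k=1-(1-1/K)(1-u_-)$ and $u_-\le n/p$. The hypothesis therefore gives $k\ge4+c$ on the whole path, for large $n$. Since $(\theta_1^2,\theta_2^2)=h^2(1,8)$,

$$\frac{u_T-\bar u}{u_-}=\frac{k^3+8}{k^2+8}-\frac{k^2+8}{k+8}=1+\frac{(k-4)(7k^2+4k+16)}{(k+8)(k^2+8)}\ge1+c .$$

Because $n\ge\sum u_j$,

$$v\le\frac{\sum u_j^2(1-u_j)}{\sum u_j(1-u_j)}=u_-(1+O(1/p)).$$

Also $D/T=O(p/(nh^2))\to0$ and $|u_D-\bar u-v|=O(u_-)$. Thus (6) gives $J\ge cu_-$. By Lemma 1, whp $\partial_r\log\hat\Gamma\ge c\delta$ on $[0,1]$, which proves monotonicity.

By (5) and Lemma 1, whp $\hat\Gamma\asymp h^2$ on the whole path, so $\hat\Gamma(1)-\hat\Gamma(r)\ge ch^2\delta(1-r)$. The bound on the errors follows, since $e^{z/2}Q(\sqrt z)$ is decreasing and $1-r\asymp\tau/(\tau+p)$.

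For (3), at $r=1$ we have $u_-\to1/9$, $u_+\to1/2$ and $D\to1/9$. Hence $\bar\Gamma(1)/h^2\to\frac89\cdot\frac{625}{113}$, while $\bar\Gamma(0)/h^2\to\frac{32}9$. The ratio is $625/452$. ∎

### B.4 Proof of Theorem 4

By passing to subsequences, it suffices to treat two cases.

*Case 1: $\omega=O(1)$.* If $\gamma=0$, then $U/(T+DF)=1$. Otherwise $S=O(1)$ and $U/(T+DF)\ge1/(1+S)$. Since $A$ is fixed, the hypothesis makes the bracket in Lemma 3 at most $-c(1+\beta)$. Hence $J\le-c\omega$ at $r=1$. By Lemma 1, whp $\partial_r\log\hat\Gamma(1)<0$, so a small positive penalty lowers the error.

*Case 2: $\omega\to\infty$.* Then $\gamma>0$. Fix $r\in\{1/2,1\}$. We have $S\asymp\delta\|\eta\|^2\to\infty$ and $\|\xi_i\|=O_P(\delta^{-1/2})=o_P(\|\eta\|)$. Lemma 5 and Chebyshev's inequality for quadratic forms in $\xi_2$ give

$$M_{11}=S(1+o_P(1)),\qquad M_{22}=1+o_P(1),\qquad \mu^2\xi_2^TY\xi_2=\frac{D}{1-D}(1+o_P(1)).$$

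Conditioning on $G$ and $\xi_1$ gives $M_{12}=O_P(\mu\|m\|/\sqrt n)=o_P(\sqrt S)$ and $\mu\xi_1^TP\xi_2=o_P(1)$. So $a=M^{-1}\varrho$ satisfies $a_1=o_P(S^{-1/2})$ and $a_2=\varrho_2+o_P(1)$. In particular $\|a_1m\|=o_P(\delta^{-1/2})$.

Now $\hat\eta_\tau=\mu P(a_1m+a_2\xi_2)$ and $D\asymp\delta$, so

$$\hat\eta_\tau^T\Sigma\hat\eta_\tau=\frac{\varrho_2^2D}{1-D}(1+o_P(1)),\qquad \xi_1^T\hat\eta_\tau=o_P(1).$$

The first row of $Ma=\varrho$ reads $m^T\hat\eta_\tau=\hat\rho-(1-d)a_1$. Hence $\eta^T\hat\eta_\tau=1-2\gamma+o_P(1)$ and

$$\hat\Gamma(r)=(1+o_P(1))\frac{1-D}{\nu D}.$$

Each $u_j$ grows by a factor at least $1+c$ from $r=1/2$ to $r=1$. So whp $r=1/2$ beats interpolation. ∎

### B.5 Proof of Theorem 5

In this proof $o(1)$ refers to $n\to\infty$ followed by $\psi\to\infty$ or $L\to\infty$. In both ensembles $K\mu_0\to0$ and $\delta\,\mathrm{SNR}\to0$. Moreover $u_T=\bar u=u_-$, $S=u_-\mathrm{SNR}\to0$ and $T/D\le\delta\,\mathrm{SNR}$. So (6) gives, uniformly in $r$,

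$$\frac J\mu=(1+o(1))\frac{t_3}{t_2}-(1+o(1))\Big(1+r\frac{t_2}{t_1}+\beta\Big).$$

In (a), $t_2/t_1\to\sqrt K$. By (7), the right side is at least $A-1-\beta-o(1)$, and $A-1-\beta>0$.

In (b), $t_1/p\to1$, $t_2/p\to2$, $t_3/t_2=2L(1+o(1))$ and $\beta\le L$. The right side is at least $L(1-o(1))$. Also, (5) gives $\bar\Gamma(1)=(1+o(1))(1-2\gamma)^2\sqrt L/2$, which diverges with $L$.

Now fix $\psi$ or $L$ large enough and apply Lemma 1 as $n\to\infty$. ∎

## Appendix C. Proofs of the lemmas and of Proposition 1

### C.1 Proof of Lemma 6

Reweight a probability measure by a positive function whose maximum is at most $K$ times its minimum. An event of probability $z$ then gains at most

$$\frac{Kz}{1+(K-1)z}-z\le\frac{\sqrt K-1}{\sqrt K+1},$$

with the maximum at $z=1/(1+\sqrt K)$. We have $u_+-u_-=(K-1)u_-(1-u_+)$. Integrating over level sets, the mean of a variable in $[u_-,u_+]$ therefore rises by at most $Au_-(1-u_+)$.

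Reweighting $\theta_j^2u_j$ by $u_j$ changes the mean of $u_j$ from $\bar u$ to $u_T$, and $u_T\ge\bar u$ by Cauchy–Schwarz. When $d=1$, $v$ is the mean of $u_j$ under the weights $u_j(1-u_j)$, so $v\ge u_-$. Reweighting these by $u_j/(1-u_j)=\mu\lambda_j$ changes the mean to $u_D$. ∎

### C.2 Proof of Lemma 2

By continuity assume $\mu'>0$. Write $d_*=d_*(K)$, $\alpha=d_*/\bar d\le1$ and $\chi=(D-D')/(1-D)$. Then

$$1+\chi=\frac{1-D'}{1-D},\qquad D-D'\le\frac\chi{1+\chi}\le\log(1+\chi).$$

We will show that

$$\frac{D'}{S'^2}\le(1+\alpha\chi)\frac D{S^2},\qquad \frac{T'}{S'^2}\le(1+\alpha\chi)\frac T{S^2}.\tag{8}$$

Adding these gives $\bar\Gamma/\bar\Gamma'\le\frac{1+\alpha\chi}{1+\chi}\le1-(1-\alpha)(D-D')$, which proves the lemma.

We have $u_j'=f(\lambda_j)u_j$, where $f(\lambda)=\frac{\mu'(1+\mu\lambda)}{\mu(1+\mu'\lambda)}\in(0,1)$ is increasing. Put $f_1=f(1)$ and $g=f(K)$. Direct calculation gives

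$$f(\lambda)/f_1-1=u_-(\lambda-1)(1-f(\lambda)).\tag{9}$$

*First inequality in (8).* Let $\langle\cdot\rangle$ denote the average over $j$ with weights $u_j^2$, and put $\ell=\langle\lambda-1\rangle\in[0,K-1]$. The ratio $(1+f/f_1)/(1+f)$ increases with $f$, so (9) gives

$$\frac{f^2}{f_1^2}-1\le u_-(\lambda-1)(1-f^2)\,\frac{1+g/f_1}{1+g}.$$

The factors $\lambda-1$ and $1-f^2$ are oppositely monotone. Also $\langle f^2\rangle=D'/D$, so $\langle1-f^2\rangle=\chi(1-D)/D$. Chebyshev's sum inequality yields

$$\frac{D'}{f_1^2D}-1\le\chi\cdot\underbrace{\ell\,u_-\frac{d(1-D)}D}_{\rm I}\cdot\underbrace{\frac{1+g/f_1}{d(1+g)}}_{\rm II}.$$

Let $z=u_-(K-1)(d-d')/2$. Since $d/D=\langle1/u\rangle=1+\langle1/\lambda\rangle/\mu$,

$${\rm I}=u_-\,\ell(1-d)+(1-u_-)\,\ell\langle1/\lambda\rangle .$$

By convexity $\langle1/\lambda\rangle\le1-\ell/K$, so $\ell\langle1/\lambda\rangle\le d_*$ by (2). Since $\bar d\ge d_*\ge1-1/K$, we also have $(K-1)(1-\bar d)\le d_*$. Writing $1-d=1-\bar d-(d-d')/2$ gives ${\rm I}\le d_*-z$.

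Next, $d'\le gd$, so $d(1+g)\ge2\bar d$ and $1-g\le(d-d')/d$. By (9), ${\rm II}\le(1+z/d)/\bar d$. As $d\ge d_*$,

$${\rm I}\cdot{\rm II}\le(d_*-z)(1+z/d)/\bar d\le\alpha .$$

Together with $S'\ge f_1S$, this proves the first inequality.

*Second inequality in (8).* The hypothesis forces $d_*\le1$, so $K\le4$. Taking $\ell=K-\sqrt K$ in (2) gives $d_*\ge\sqrt K-1\ge A$. Note that

$$\mu\,\partial_\mu\log(S^2/T)=2(u_T-\bar u).\tag{10}$$

If $K=1$, then $S^2/T$ is constant and we are done. Otherwise Lemma 6 and (9) give

$$\log\frac{T'/S'^2}{T/S^2}\le\int_{\mu'}^\mu\frac{2A\,ds}{(1+s)(1+Ks)}=\frac{2A}{K-1}\log\frac g{f_1}\le2Au_-(1-g).$$

On the other hand,

$$D-D'=\tfrac1n\textstyle\sum_j(u_j+u_j')\,u_j\,(1-f(\lambda_j))\ge2\bar d\,u_-(1-g).$$

So the logarithm is at most $\alpha(D-D')\le\alpha\log(1+\chi)\le\log(1+\alpha\chi)$. ∎

### C.3 Proof of Lemma 3

By Lemma 6 and $\bar u\ge u_-$, the first two terms of (6) sum to at most $Uu_-[A(1-u_+)-1]$.

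By (10), $S^2/T$ is nondecreasing in $\mu$, and its limit at $\mu=0$ is $\mathrm{SNR}$. Hence $T\,\mathrm{SNR}\le S^2$ and $u_-\mathrm{SNR}\le\bar u\,\mathrm{SNR}\le S$. At $r=1$ we also have $u_-\le D$. Therefore

$$u_-\,\mathrm{SNR}\;U\le DS^2+DS\big(1+\nu(1+S)\big)=(1+\nu)DS(1+S).$$

Since $1-u_D+v\ge1-u_+$, the last term of (6) is at most $-\beta Uu_-(1-u_+)$. Thus

$$(T+DF)J\le Uu_-\big[(1-u_+)(A-\beta)-1\big].$$

Finally, $u_+\ge n/p$ gives $1\ge(1-u_+)\,p/(p-n)$. ∎

### C.4 Proof of Lemma 4

Multiplying $X$ and $y_c$ on the left by the same orthogonal matrix changes neither $\hat\eta_\tau$ nor $\hat d_\tau$. Choose a matrix, depending only on the labels, that sends $y$ to $\sqrt n\,e_1$ and $y_c$ to $\sqrt n(\hat\rho e_1+\sqrt{1-\hat\rho^2}\,e_2)$. The noise matrix keeps its distribution, so the new rows can be written as $\sqrt nB^T$ followed by $G$.

Put $W=G^TG$. For $0<\tau<\infty$ we have $P=\tau(W+\tau I)^{-1}$, and the Woodbury identity gives

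$$\hat\eta_\tau=(W+\tau I+nBB^T)^{-1}nB\varrho=PB\big(\tfrac\tau nI+B^TPB\big)^{-1}\varrho .$$

Now use $\tau/n=(1-d)/\mu$. The trace bound follows from eigenvalue interlacing, since $X^TX-W$ is positive semidefinite of rank at most two. The endpoints follow by continuity, as $X$ has full row rank almost surely. ∎

### C.5 Proof of Lemma 5

*Step 1: smoothness.* The singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt N+s$ of $\sqrt p$ with probability at least $1-2e^{-s^2/2}$ (Vershynin, 2012, Corollary 5.35). Hence whp $cpI\preceq GG^T\preceq CpI$. Write

$$R=\frac\mu n\Big(\frac\mu nGG^T+(1-d)I\Big)^{-1}.\tag{11}$$

By (4), the matrix in parentheses is at least $c(r+(1-r))I=cI$, and its first two derivatives are bounded. This proves (a).

By conditioning, we may take $a,b$ deterministic. Then $\|Ga\|,\|G\Sigma a\|=O_P(\sqrt n)$, and likewise for $b$. We have

$$a^TPb=a^Tb-(Ga)^TR\,Gb,$$

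$$a^TYb=a^T\Sigma b-(Ga)^TR\,G\Sigma b-(G\Sigma a)^TR\,Gb+(Ga)^TR(G\Sigma G^T)R\,Gb .$$

Let $\phi$ be any of $a^T(P-\bar P)b/\delta$, $a^T(Y-\bar Y)b/\delta$ and $\operatorname{tr}H/n-d$. By (a), $\sup|\ddot\phi|=O_P(1)$.

Suppose $|\phi|\le\iota$ at the points $j/L$, $0<j<L$, where $L\ge3$. The mean value theorem gives $\sup|\dot\phi|\le2L\iota+2\sup|\ddot\phi|/L$ and $\sup|\phi|\le\iota+\sup|\dot\phi|$. It therefore suffices to prove $\phi(r)=o_P(1)$ for each fixed $r\in(0,1)$. For such $r$ we have $\tau\asymp p$, and constants below may depend on $r$.

*Step 2: expectations.* Let $g_i^T$ be row $i$ of $G$. We have $WP=\tau H$ and

$$\partial P/\partial G_{ik}=-\tau^{-1}P(e_kg_i^T+g_ie_k^T)P .$$

Gaussian integration by parts, applied to $\mathbb E[G^TGP]$ and $\mathbb E[G^TGY]$, gives

$$\tau\,\mathbb E[I-P]=\Sigma\,\mathbb E\big[(N-\operatorname{tr}H)P-HP\big],$$

$$\tau\,\mathbb E[\Sigma P-Y]=\Sigma\,\mathbb E\big[(N-\operatorname{tr}H)Y-\operatorname{tr}(\Sigma P-Y)P-HY-YH\big].$$

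Replacing one row of $G$ changes $P$ by a matrix of rank at most two and norm at most one. By the Efron–Stein inequality, both traces have variance $O(n)$.

Set $\tilde\mu=(N-\mathbb E\operatorname{tr}H)/\tau\ge0$ and $\zeta=\mathbb E\operatorname{tr}(\Sigma P-Y)/\tau=O(1)$. In operator norm,

$$(I+\tilde\mu\Sigma)\,\mathbb EP=I+O(\sqrt n/p),\qquad (I+\tilde\mu\Sigma)\,\mathbb EY=(1+\zeta)\Sigma\,\mathbb EP+O(\sqrt n/p).$$

Solving the first relation and taking traces gives $\tau\tilde\mu+nd(\tilde\mu)=n+O(\sqrt n)$. The function $s\mapsto\tau s+nd(s)$ has slope at least $\tau$ and equals $n$ at $\mu$. So $\tilde\mu=\mu+O(\sqrt n/p)$, and

$$\mathbb EP=\bar P+O(\sqrt n/p),\qquad \mathbb EY=(1+\zeta)\Sigma\bar P^2+O(\sqrt n/p).$$

Insert these into the definition of $\tau\zeta$ and multiply by $\mu/n$ to get

$$(1-d)\zeta=d-(1+\zeta)(d-D)+O(\sqrt n/p).$$

Hence $1+\zeta=1/(1-D)+O(\sqrt n/p)$ and $\mathbb EY=\bar Y+O(\sqrt n/p)$. The same estimates give $\operatorname{tr}H=nd+O_P(\sqrt n)$, which proves (b).

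*Step 3: variances.* Since $GP=\tau RG$ and $\tau\|RG\|^2\le1$,

$$\|GPa\|\le\|Ga\|,\qquad \|GYa\|\le\|G\Sigma a\|+\|\tau RG\Sigma G^TR\|\,\|Ga\|\le\|G\Sigma a\|+K\|Ga\| .$$

By the derivative formula in Step 2, the gradients of $a^TPb$ and $a^TYb$ with respect to $G$ have Frobenius norm at most

$$C\tau^{-1}\big(\|GPa\|+\|GPb\|+\|GYa\|+\|GYb\|\big).$$

The Gaussian Poincaré inequality bounds both variances by $O(n/p^2)$. Since $\sqrt n/p=o(\delta)$, this proves (c). ∎

### C.6 Proof of Lemma 1

The claim about $\hat d_\tau$ follows from Lemmas 4 and 5.

Call a random function $\phi$ of $r$ *tame* if $\sup|\phi|=O_P(1)$ and $\sup|\dot\phi|=O_P(\omega)$. Call it *negligible* if both bounds hold with $o_P$ in place of $O_P$. A tame function times a negligible one is negligible. The reciprocal of a tame function bounded away from zero is tame. We repeatedly use

$$\sup|\phi|\le|\phi(0)|+\textstyle\int_0^1|\dot\phi| .\tag{12}$$

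*Step 1: linear forms.* By Lemma 5(a), $\|\dot P\eta\|$ and $\|\ddot P\eta\|$ are $O_P(\sqrt\delta\,\|\eta\|)$, uniformly in $r$. Conditioning on $G$ and using (12) gives

$$\sup|\eta^T\dot P\xi_i|=O_P(\|\eta\|/\sqrt p),\qquad \sup|\eta^TP\xi_i|=O_P(\|\eta\|/\sqrt n).\tag{13}$$

Since $\|\eta\|\gg\sqrt p/n$, the function $\eta^TP\xi_i/\|\eta\|^2$ is negligible. By Lemma 5, so is $\eta^T(P-\bar P)\eta/\|\eta\|^2$.

*Step 2: quadratic forms.* Put $V=\|\eta\|^2+p/n$ and $s_n=\|\eta\|/\sqrt n+\sqrt p/n$. Then $\|B\|^2=O_P(V)$, $s_n\le2V/\sqrt p$ and $s_n=o(\|\eta\|)$. For a deterministic symmetric matrix $Z$,

$$\mathbb E[B^TZB]=(\eta^TZ\eta)\,e_1e_1^T+\tfrac1n\operatorname{tr}(\Sigma Z)\,I,$$

and each entry of $B^TZB$ has standard deviation $O(\|Z\|s_n)$. Apply this to $\bar P$, $\bar Y$ and their first two derivatives, and use (12) and Lemma 5(c). For $Z\in\{P,Y\}$, the difference $E_Z=B^TZB-\mathbb E[B^T\bar ZB]$ then satisfies

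$$\sup\|E_Z\|=o_P(\delta V)+O_P(s_n),\qquad \sup\|\dot E_Z\|=o_P(\delta V)+O_P(\delta s_n).\tag{14}$$

In particular, $E_Y/V$ is negligible.

*Step 3: the coefficient of $\xi_2$.* We show that whp $\hat\eta_\tau$ is a positive multiple of $w=P(m+\varphi\xi_2)$, where $\varphi$ is tame and $\varphi-\sqrt\nu(1+S)$ is negligible. If $\gamma=0$, Lemma 4 gives this with $\varphi=0$.

If $\gamma>0$, then $\omega\asymp\delta(1+\|\eta\|^2)$ is bounded and $S$ is tame. Both bounds in (14) are $o_P(1+\|\eta\|^2)$, so $M-\operatorname{diag}(1+S,1)=\mu E_P$ is negligible. By Lemma 4,

$$\varphi=\frac{\varrho_2M_{11}-\varrho_1M_{12}}{\varrho_1M_{22}-\varrho_2M_{12}} .$$

The denominator tends to $1-2\gamma>0$, and $\varrho_2/\varrho_1\to\sqrt\nu$ in probability. The claim follows.

*Step 4: conclusion.* Steps 1–3 give negligible functions $\phi_1,\phi_2$ such that

$$w^T\eta=\eta^T\bar P\eta+\|\eta\|^2\phi_1,\qquad w^T\Sigma w=\eta^T\bar Y\eta+\tfrac Fn\operatorname{tr}(\Sigma\bar Y)+V\phi_2 .$$

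The main terms equal $S/\mu$ and $(T+DF)/(\mu^2(1-D))$. Divided by $\|\eta\|^2$ and $V$ respectively, they are tame and bounded away from zero. Hence whp $w^T\eta>0$ on the whole path, and $\log(\hat\Gamma/\bar\Gamma)$ is negligible. ∎

### C.7 Proof of Proposition 1

The hypotheses imply $p/n\to\infty$. The bounds (13) and (14) do not use the signal condition of Assumption 1. Together with Lemma 5 and $n\|\eta\|^2\to\infty$, they give, uniformly in $r$,

$$\eta^TPm=\|\eta\|^2(1+o_P(1)),\qquad \partial_r\log\hat\Gamma=(2+o_P(1))\frac{\eta^T\dot P\xi_1}{\|\eta\|^2}+O_P(\delta).$$

Bernstein's inequality and a net of the unit sphere give $\|GG^T-t_1I\|=O_P(\sqrt{np})$. Also $\mu_0t_1/n\to1$, and $d-r\to0$ together with its first two derivatives. So the matrix in parentheses in (11) tends to $I$, and its first two derivatives tend to zero. Thus $\sup\|\ddot R\|=o_P(1/p)$, while $\dot R(0)=(\mu_0/n)I$. Arguing as for (13),

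$$\eta^T\dot P\xi_1=-\frac{\mu_0}n\,\eta^TG^TG\xi_1+o_P(\|\eta\|/\sqrt p)$$

uniformly in $r$. The first term does not depend on $r$. Given $G$, it is a centered Gaussian whose standard deviation is whp of order $\|\eta\|/\sqrt p$. Since $\mathrm{SNR}\ll p/n^2$, this dominates $\delta\|\eta\|^2$. Whp its sign therefore determines the sign of $\partial_r\log\hat\Gamma$ on all of $[0,1]$, and each sign has probability $1/2$. ∎
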